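\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\hat p}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Prune}{Prune}

\title{Square-Root Regret for Projection-free\\ Bandit Convex Optimization over Policy Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit convex optimization against an arbitrary class of $N$ policies, each mapping contexts to actions in $\R^n$. Contexts are i.i.d.\ and can be sampled, the convex losses are chosen by an adaptive adversary, and the class is accessible only by linear optimization over its policy polytope, that is, by cost-sensitive empirical risk minimization. We give an algorithm with expected regret $\tilde O(n\sqrt{T\log N})$ whose running time and number of oracle calls are polynomial in $n$ and $T$. In this model, $\sqrt T$ regret was obtained only recently for finitely many actions, with a polynomial dependence on their number. Our bound, specialized to a single context, gives $\tilde O(n^{3/2}\sqrt T)$, the best rate known for adversarial bandit convex optimization by any method. We also prove that if the oracle accepts only costs that are affine in the action, then the regret is $\Omega(T^{3/4})$ already for $n=1$.
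\end{abstract}

\section{INTRODUCTION}

Two restrictions are common in large online learning problems. The learner sees only the loss of its own action, and it can access its decision set only by optimizing linear functions. Garber and Kretzu \cite{GK} asked whether imposing both restrictions costs more regret than imposing each separately. For bandit convex optimization (BCO) they obtained $O(T^{3/4})$ regret, the rate of both the bandit gradient method \cite{FKM} and online Frank-Wolfe \cite{HK}. Their bound is polynomial in the dimension of the decision set.

The question is most demanding when that dimension is enormous or infinite. The main example is learning a \emph{policy}, which selects an action after seeing a context. The decision set is the polytope of randomized policies, linear optimization over it is an offline supervised learning problem, and the regret should depend only logarithmically on the number $N$ of policies. For $K$ actions, i.i.d.\ contexts and adversarial losses, the oracle-efficient regret was reduced from $T^{3/4}$ \cite{RS} to $T^{2/3}$ \cite{SLKS,BHSS}. Banihashem and Hajiaghayi \cite{BH} recently reached $\tilde O(\sqrt{KT\log N})$ for losses fixed in advance.

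These results do not give $\sqrt T$ regret for convex losses on a continuum of actions. Discretizing the actions leads to regret $T^{(n+1)/(n+2)}$. Passing gradient estimates to the oracle, as in \cite{GK}, cannot beat $T^{3/4}$ (Theorem \ref{thm:lower}).

We prove that $\tilde O(n\sqrt{T\log N})$ regret is attainable in polynomial time with the oracle, against adaptive adversaries (Theorem \ref{thm:main}). To our knowledge, this is the first oracle-efficient $\sqrt T$ bound for convex losses and an arbitrary policy class. With one context, and a fine net of the action set as the class, it becomes $\tilde O(n^{3/2}\sqrt T)$. Hence any smaller power of $n$ would improve the best known bound for ordinary BCO \cite{BJLR}. See Table \ref{tab}.

\begin{table}[h]
\centering\small
\caption{Regret under bandit feedback, up to logarithmic factors. The first row shows only the dependence on $T$.}\label{tab}
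\begin{tabular}{|c|c|c|c|c|}\hline
METHOD & LOSSES & BENCHMARK & ORACLE & $\E[\text{regret}]$\\\hline
\cite{GK} & convex & one action & linear optimization & $T^{3/4}$\\\hline
\cite{BJLR} & convex & one action & -- & $n^{3/2}\sqrt T$\\\hline
\cite{BHSS} & $K$ actions & $N$ policies & policy optimization & $T^{2/3}(K\log N)^{1/3}$\\\hline
\cite{BH} & $K$ actions & $N$ policies & policy optimization & $\sqrt{KT\log N}$\\\hline
Theorem \ref{thm:main} & convex & $N$ policies & policy optimization & $n\sqrt{T\log N}$\\\hline
\end{tabular}
\end{table}

Our algorithm follows a perturbed leader. At each context it splits the leader's distribution over actions into logarithmically many well-rounded pieces. Each piece has a one-point estimator for a lower model of the loss, and this model accounts exactly for the cost of exploration. A piece of mass $2^{-j}$ produces estimates of size about $2^j$, so the leader is stable only if perturbations of that size already cover the actions in the piece.

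The main difficulty is to decide which actions to cover. Covering all of them at every size is too costly, and there are too many to tune separately. We enclose the uncovered actions in ellipsoids and use a dichotomy. In a direction where the leader has little mass near the boundary of an ellipsoid, the ellipsoid can be shrunk cheaply. In a direction where it has substantial mass there, that mass pays for exploring the interior. A determinant argument bounds the total amount of shrinking.

\subsection{Additional Related Work}

\textbf{Projection-free Methods:} the dimension-free rate $T^{3/4}$ is now known to be optimal with a constant number of linear optimizations per round \cite{Agg,Sinha,WGKT}. Some assumption on the contexts is needed in our setting, because optimization oracles do not make general online learning efficient \cite{HKo}. Perturbed leaders \cite{KV} have recently given $\sqrt T$ regret with full information and stochastic inputs \cite{BuH}, and for linear bandits \cite{Wei}. Perturbations at auxiliary contexts appear in \cite{RS,HHSY}. The closest work is \cite{BH}, which adapts their scales to the past and stores the scales implicitly. We use both of these ideas.

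\textbf{Bandit Convex Optimization:} regret $\mathrm{poly}(n)\sqrt T$ in polynomial time is due to \cite{BEL}. The dependence on $n$ has since been reduced to $n^{3/2}$ \cite{BJLR}, and a lower bound with exponent $4/3$ appears in \cite{RH}. Our estimator is a variant of the optimistic surrogates of \cite{BEL,LG,FHLM}. We also adapt outlier removal \cite{DV} and the shallow cuts of the ellipsoid method \cite{GLS}.

\section{PRELIMINARIES}

\subsection{Contextual Bandit Convex Optimization And Assumptions}

Let $\K$ be a compact convex subset of the unit ball of $\R^n$, and let $\Pi$ be a class of $N\ge2$ maps from a context space to $\K$. On round $t$ a context $x_t\sim\D$ is drawn independently of the past. Knowing $x_t$ and the past, the adversary picks a convex $G$-Lipschitz function $f_t:\K\to[0,1]$, where $G\ge1$. The learner sees $x_t$, plays $y_t\in\K$, and observes only $f_t(y_t)$. Its regret is
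\[
\mathcal R_T=\sum_{t=1}^Tf_t(y_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tf_t(\pi(x_t)).
\]

As in \cite{RS,SLKS,BHSS,BH}, the learner can sample from $\D$. It accesses $\Pi$ through the following oracle. The input is a list of contexts $x^{(i)}$ and efficiently evaluable costs $c_i:\K\to[0,\infty)$, which need not be convex. The output is a policy minimizing $\sum_ic_i(\pi(x^{(i)}))$, with ties broken by a fixed order on $\Pi$. This is linear optimization over the convex hull of the vectors $(\one\{\pi(x)=y\})_{x,y}$.

Returned policies can be evaluated at any context. Their values are encoded by bit strings of a fixed length, which affects only the running time. We count arithmetic operations, eigendecompositions, samples, policy evaluations and oracle calls at unit cost.

\subsection{Additional Notation And Definitions}

The letter $C$ denotes absolute constants, and $C_0$ is a sufficiently large absolute constant. Set $d=n+1$ and
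\begin{gather*}
L=\lceil C_0\log(2nTG)\rceil,\qquad k=\log(2NT),\qquad J=\lfloor\log_2\sqrt{T/k}\rfloor,\qquad m=(dLT)^2,\\
\delta=e^{-L/32},\qquad W=1200dL^5,\qquad w_j=2^jW,\qquad\lambda_j=2^{-j}/d,\qquad\tau_j=2^{-j}T .
\end{gather*}
We assume $T\ge\max\{256k,dL\}$, since otherwise our bound is trivial. Then $4\le J<L$ and $16k\le\sqrt{Tk}\le\tau_J\le2\sqrt{Tk}$.

For $y\in\K$ we always write $z=(y,1)\in\R^d$, so that $\|z\|^2\le2$. We write $p(\phi)=\int\phi\,dp$. For a symmetric matrix $A$, its positive part is $A_+$. For $M,S\succ0$, the \emph{deficiency} of $S$ relative to $M$ is
\[
\df_M(S)=\tr\,(I-M^{1/2}SM^{1/2})_+\in[0,d].
\]
It is nonincreasing in both $S$ and $M$, because $M^{1/2}SM^{1/2}$ and $S^{1/2}MS^{1/2}$ have the same eigenvalues.

A function on $\K$ is \emph{simple} if it is a product of at most $5L$ factors $u(P(y))$, where $P$ is a polynomial of degree at most two and $u:\R\to[0,1]$ is monotone. Let $\|\phi\|_*$ be the infimum of $\sum_l|c_l|$ over all representations $\phi=\sum_lc_l\phi_l$ with simple $\phi_l$.

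\begin{lemma}\label{lem:vc}
Let $\hp$ be the empirical distribution of $m$ independent samples from a distribution $p$ on $\K$. There is a random variable $\Delta$ with $\E\Delta\le C/T$ such that $|p(\phi)-\hp(\phi)|\le\Delta\|\phi\|_*$ for all $\phi$.
\end{lemma}
\begin{proof}
Since $u=\int_0^1\one\{u>\vartheta\}d\vartheta$, a simple function is an average of indicators of sets defined by at most $5L$ quadratic inequalities. These sets have VC dimension $v=O(d^2L\log L)$ \cite{BEHW}. Let $\Delta$ be the largest deviation of $\hp$ from $p$ on them. The VC inequality gives $\E\Delta\le C\sqrt{v/m}$ \cite[Theorem 8.3.23]{Ver}.
\end{proof}

\subsection{Basic Algorithmic Ingredients}

\subsubsection{Follow The Perturbed Leader}

Our random objective $\cL:\Pi\to\R$ is a sum of records and templates. A \emph{record} is a fixed term $Z(\pi(x))$. A \emph{template} is a list of rate functions $g_j(x,y)\in[0,1]$, for $j=0,\dots,J$. Each time the objective is drawn, each template independently draws
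\begin{itemize}
\item a context $X\sim\D$, a fair bit $\zeta$, and a uniform $\vartheta\in[0,1]$;
\item a level, equal to $j$ with probability $2^{-j}/L$, or no level with the remaining probability;
\item a random affine function $\chi$, modulo two, of the encoding of an action. Its values on distinct actions are pairwise independent fair bits.
\end{itemize}
If the level is $j$, the template contributes the term
\[
\zeta\,w_j\one\{\pi(X)\in U\},\qquad U=\{y:g_j(X,y)>\vartheta,\ \chi(y)=1\}.
\]
If there is no level, it contributes zero. Given $X=x$, its mean cost on action $y$ is $\frac W{4L}\sum_jg_j(x,y)$.

The \emph{leader} $\hat\pi$ is the oracle's minimizer of $\cL$. We write
\[
\gap(x)=\min\{\cL(\pi):\pi(x)\ne\hat\pi(x)\}-\cL(\hat\pi),\qquad\min\emptyset=\infty .
\]
The \emph{coverage} $\Gamma_j(x,y)$ is the sum of $g_j(x,y)$ over all templates.

\subsubsection{Surrogate Loss Functions}\label{sec:sur}

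Let $\nu$ be a distribution on at most $m$ points of $\K$, with mean $\mu$ and covariance $\Sigma$. Let $V$ and $R$ satisfy
\begin{equation}\label{eq:round}
0\prec V-\Sigma\preceq4L\delta I,\qquad1\le R\le6T^2,\qquad\|v(y)\|\le R\ \text{ on the support of }\nu,
\end{equation}
where $v=v(y)=V^{-1/2}(y-\mu)$. Put $K=V^{-1/2}\Sigma V^{-1/2}$, $\gamma=1/(R\sqrt L)$ and $b=8R^2L$. Draw $\xi\sim\mathcal N(0,I_n)$ and define
\begin{align*}
a(y)&=1+\gamma\xi^\top v,\\
h(y)&=a(y)\big(1+\xi^\top v/\gamma-\xi^\top K\xi+\tr K\big)-\|v\|^2+\gamma v^\top K\xi .
\end{align*}
Let $\bar h$ be $h$ clipped to $[-b,b]$. The \emph{exploration point} $Y$ is $\int a(y)y\,d\nu(y)$ if $a\ge0$ on the support of $\nu$, and is $\mu$ otherwise. Since $\nu(a)=1$, it is always a convex combination of support points.

\begin{lemma}\label{lem:sur}
For every convex $G$-Lipschitz $f:\K\to[0,1]$ there is a polynomial $\tilde f$ of degree at most two such that $|\nu(\tilde f)-\E f(Y)|\le1/T$ and, for all $y\in\K$ with $\|v(y)\|\le R$,
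\[
\big|\E[f(Y)\bar h(y)]-\tilde f(y)\big|\le1/T,\qquad\tilde f(y)\le f(y)+1/T .
\]
\end{lemma}
\begin{proof}
Extend $f$ to a convex $G$-Lipschitz function on $\R^n$. Let $Y_1=\mu+\gamma V^{1/2}\xi$ and $Y_2=\int a(y)y\,d\nu=\mu+\gamma V^{1/2}K\xi$. Define
\[
\tilde f(y)=\E\big[a(y)\big(f(Y_1)+\nabla f(Y_1)^\top(y-Y_2)\big)\big].
\]
Integrating over $\nu$ cancels the gradient term, so $\nu(\tilde f)=\E f(Y_1)$. We have $\nabla f(Y_1)^\top(y-Y_2)=(\nabla_\xi f(Y_1))^\top(v/\gamma-K\xi)$, so Gaussian integration by parts gives $\tilde f(y)=\E[f(Y_1)h(y)]$. Since $\E a(y)=1$,
\[
f(y)-\tilde f(y)=\E[a(y)D]-\E[a(y)\nabla f(Y_1)^\top(Y_1-Y_2)],
\]
where $D=f(y)-f(Y_1)-\nabla f(Y_1)^\top(y-Y_1)\in[0,2G\|y-Y_1\|]$. Thus all three claims would hold without error if we had $Y=Y_1=Y_2$, $a(y)\ge0$ and $\bar h(y)=h(y)$.

We now bound the errors. Since $(V-\Sigma)V^{-1}(V-\Sigma)\preceq V-\Sigma$, we have $\|Y_1-Y_2\|\le2\sqrt{L\delta}\,\|\xi\|$. Let $\mathcal E$ be the event that
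\begin{itemize}
\item $|\xi^\top v(y')|\le R\sqrt L$ for $y'=y$ and for all support points $y'$;
\item $|\xi^\top Kv(y)|\le R\sqrt L$;
\item all coordinates of $\xi$ in an eigenbasis of $K$ have absolute value at most $\sqrt L$.
\end{itemize}
Then $\Pr(\mathcal E^c)\le2(m+n+2)e^{-L/2}$. On $\mathcal E$ we have $Y=Y_2$ and $0\le a(y)\le2$. Using $\tr K=\nu(\|v\|^2)\le R^2$, we also have $|h(y)|\le2(1+2R^2L)+R^2+1\le b$ on $\mathcal E$. The fourth moments of $a(y)$, $h(y)$, $f(Y_1)$ and $D$ are at most $(2nTG)^C$. By Cauchy-Schwarz, each error is at most $(2nTG)^C(\sqrt\delta+e^{-L/4})$, with $C$ independent of $C_0$. This is at most $1/T$ for large $C_0$.
\end{proof}

\subsubsection{Outlier Removal}

Fix an empirical distribution $\hp$ and a scale $\lambda>0$. For a weight function $\omega\ge0$ put $S(\omega)=\hp(\omega zz^\top)/\lambda$. Given $S_0\succ0$, the procedure $\Prune(S_0,\omega)$ starts with $E_0=\K$ and iterates
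\[
E_{l+1}=\{y\in\K:\ z^\top(S_0+S(\omega\one_{E_l}))^{-1}z\le L\}.
\]
These sets decrease, and they stabilize within $m+2$ steps. The output is the final set $E$. Every $y\in E$ satisfies $z^\top(S_0+S(\omega\one_E))^{-1}z\le L$. The next lemma refines the analysis of \cite{DV}: the mass removed from any ellipsoid is bounded by a deficiency.

\begin{lemma}\label{lem:prune}
Let $S_0,M\succeq e^{-L/8}I$, let $F\subseteq\{y\in\K:z^\top Mz\le1\}$, and let $r=\df_M(S_0+S(\omega\one_F))$. Then $\hp(\omega\one_{F\setminus E})\le\lambda r$ and $\df_M(S_0+S(\omega\one_E))\le2r$.
\end{lemma}
\begin{proof}
Let $A_l=M^{1/2}(S_0+S(\omega\one_{F\cap E_l}))M^{1/2}$, with final value $A_\infty$. Let $u_l=\hp(\omega\one_{F\cap E_l\setminus E_{l+1}})/\lambda$ and $u=\sum_lu_l$. Then $\tr(A_l-A_{l+1})\le u_l$, and hence $\tr(I-A_\infty)_+\le r+u$.

Define $\varphi(s)=s-1-\log s$ for $s\le1$ and $\varphi(s)=0$ for $s\ge1$. This function is convex, and $-\varphi'(s)\ge1/s-1$. By convexity of $\tr\varphi$ and the removal rule,
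\[
\tr\varphi(A_{l+1})-\tr\varphi(A_l)\ge\tr\big((A_l^{-1}-I)(A_l-A_{l+1})\big)\ge(L-1)u_l .
\]
All eigenvalues of $A_\infty$ are at least $e^{-L/4}$. On this range $\varphi(s)\le\frac L4(1-s)_+$, by convexity and a check at $s=e^{-L/4}$ and $s=1$. Summing over $l$ gives $(L-1)u\le\frac L4(r+u)$. Therefore $u\le r$, which proves both claims.
\end{proof}

\section{ALGORITHM AND ANALYSIS}

For each context $x$, Algorithm \ref{alg:main} maintains \emph{guards} $M_{j,i}(x)\succ0$, for $j,i\in[J]$. Guard $(j,i)$ certifies that every action outside the ellipsoid $z^\top M_{j,i}z\le1$ has coverage at least $\tau_i$ at level $j$. More precisely, we will maintain, for all $j,i\in[J]$ and $y\in\K$,
\begin{equation}\label{eq:inv}
\Gamma_j\ge\tau_J,\qquad\Gamma_j\ge\tau_i\psi_{j,i},\qquad\text{where }\ \psi_{j,i}(y)=\min\{1,z^\top M_{j,i}z\}^L .
\end{equation}

Algorithm \ref{alg:split} works at a single context. For each guard it collects a \emph{reserve}, which is well-covered mass spanning as much of the ellipsoid as possible. It proposes to shrink the ellipsoid in the remaining directions, and computes the rates $g_j$ needed to preserve \eqref{eq:inv}. It then builds one piece $\omega_j$ around the reserves of each level.

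Write $q_j=\hp(\omega_j)$. If $q_j>0$, we apply Section \ref{sec:sur} to $\nu_j=\omega_j\hp/q_j$, whose mean and covariance are $\mu_j$ and $\Sigma_j$, with
\begin{equation}\label{eq:piece}
V_j=\Sigma_j+\frac{\lambda_j\delta}{q_j}(I+\mu_j\mu_j^\top),\qquad R_j^2=\frac{2Lq_j}{\lambda_j}.
\end{equation}
This defines $v_j$, $b_j$, $\bar h_j$ and an exploration point. Pieces with $q_j=0$ are omitted from all sums over pieces.

Guards are never tabulated. To evaluate a guard or a template at $x$, we rerun the deterministic Algorithm \ref{alg:split} at $x$ on the stored policies of the relevant earlier rounds.

\begin{algorithm}[h]
\caption{Guarded Perturbed Leader}\label{alg:main}
Start with no records, with $T$ templates having rates $g_j\equiv2^{-j}$ for $0\le j\le J$, and with all guards equal to $I/4$. For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $m$ independent leaders. For any context $x$, let $\hp_t(x)$ be the empirical distribution of their actions at $x$.
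\item Observe $x_t$. Run Algorithm \ref{alg:split} on $\hp_t(x_t)$ and the guards of $x_t$.
\item Select piece $j$ with probability $q_j$ and play its exploration point. With the remaining probability, select no piece and play the mean of $\hp_t(x_t)$.
\item Perform one of the following updates, chosen uniformly and independently.
\begin{itemize}
\item \emph{Observation.} Add at $x_t$ the record $Z(y)=\omega_j(y)\big(f_t(y_t)\bar h_j(y)+b_j\big)/q_j$, where $j$ is the selected piece. If there is none, take $Z=0$.
\item \emph{Template.} Add the template with $g_0=0$ whose rates $g_j(x,\cdot)$, $j\ge1$, are the output of Algorithm \ref{alg:split} on $\hp_t(x)$ and the guards of $x$. At every $x$, replace the guards by the proposals $M'_{j,i}$.
\item \emph{Padding.} Add at $x_t$ the record $Z=W-\sum_jb_j\omega_j-\frac W{4L}\sum_jg_j-B$, where $B=W\sum_j2^{j-1-J}\omega_j$.
\end{itemize}
\end{enumerate}
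\end{algorithm}

\begin{algorithm}[h]
\caption{Splitting with Guards}\label{alg:split}
Input: $\hp$ and guards $M_{j,i}$. At level $j$, both $S(\cdot)$ and $\Prune$ use $\lambda=\lambda_j$.
\begin{enumerate}
\item For each $j\in[J]$, set $S_j=\delta I$, and for $i=1,\dots,J$ do the following.
\begin{enumerate}
\item Let $F_{j,i}=\{y\in\K:z^\top M_{j,l}z\le1\text{ for all }l\le i\}$, $\bar M=\frac1L\sum_{l\le i}M_{j,l}$ and $\sigma=0$.
\item Compute
\begin{gather*}
A=\bar M^{1/2}(S_j+S(\sigma))\bar M^{1/2},\quad P=(I-A)_+,\quad r=\tr P,\quad H=\bar M^{1/2}P\bar M^{1/2},\\
\eta(y)=z^\top Hz,\qquad g=\psi_{j,i}\,\eta\,\one\Big\{y\in F_{j,i},\ \eta\ge\frac r{16Ld}\Big\},\qquad Q=\hp(g\eta).
\end{gather*}
\item If $r>1/T$ and $Q>L^3\lambda_jr$, add $(\alpha\lambda_jr/Q)\,g$ to $\sigma$, where $\alpha=1/((16Ld)^2T)$, and return to (b).
\item Set $r_{j,i}=r$. If $r\le1/T$, set $g_{j,i}=0$ and $M'_{j,i}=M_{j,i}$. Otherwise set
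\[
g_{j,i}=g,\qquad M'_{j,i}=\Big(1-\frac{\beta r}{8Ld}\Big)M_{j,i}+\beta H,\qquad\text{where }\beta=\frac1{4L\tau_i}.
\]
\item Set $\sigma_{j,i}=\sigma\one_{\Prune(S_j,\sigma)}$, and add $S(\sigma_{j,i})$ to $S_j$.
\end{enumerate}
\item Set $g_j=\max_ig_{j,i}$, $\sigma_j=\sum_i\sigma_{j,i}$ and $\rho_0=1-\sum_j\sigma_j$.
\item For $j=1,\dots,J$, let $E=\Prune(S_j,\rho_{j-1})$, $\omega_j=\sigma_j+\rho_{j-1}\one_E$ and $\rho_j=\rho_{j-1}\one_{\K\setminus E}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Against every adaptive adversary, Algorithm \ref{alg:main} satisfies
\[
\E[\mathcal R_T]\le C\,n\sqrt{T\log N}\,\log^{11}(2nTG).
\]
It makes $\tilde O(n^2T^2)$ oracle calls per round. Its running time is polynomial in $n$, $T$, $\log G$ and the encoding length of an action. Every action played is a convex combination of actions of policies returned by the oracle.
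\end{theorem}

In particular, the algorithm needs no separate access to $\K$. We have not optimized the logarithmic factor or the number of calls. The next result shows that the oracle must accept costs that are nonlinear in the action.

\begin{theorem}\label{thm:lower}
Suppose the oracle accepts only affine costs $c_i$. For every $T$ and every learner, with any number of oracle calls, there is an instance with $n=G=1$ and $N\le16\sqrt T+1$ on which $\E[\mathcal R_T]\ge T^{3/4}/50$.
\end{theorem}

\subsection{Analysis}

The first lemma says that the leader is rarely close to a tie on well-covered actions. The bound does not depend on the number of actions. The proof is a selection-bias argument in the spirit of \cite{RZ}.

\begin{lemma}\label{lem:stab}
Fix the records, the templates and a level $j$ with $\Gamma_j\ge16k$ everywhere. Let $x\sim\D$ be independent of $\cL$. For every function $\phi(x,y)\in[0,2]$,
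\[
\E\big[\phi\,\one\{\gap(x)<w_j\}\big]\le\frac1T+23\sqrt{Lk\,2^j\,\E[\phi^2/\Gamma_j]},
\]
where all functions are evaluated at $(x,\hat\pi(x))$.
\end{lemma}
\begin{proof}
Let $\kappa=2^{-j}/L$ and $\Lambda=\epsilon\phi/\Gamma_j$, where $\epsilon>0$. Index the templates by $s$, and let $g^s$ be the level-$j$ rate of template $s$. Define
\[
A_s(\pi)=\Lambda(X_s,\pi(X_s))\,\one\{s\text{ has level }j,\ \pi(X_s)\in U_s\}.
\]
Given all draws except the bits $\zeta_s$, the exponential of $\sum_s[(1-2\zeta_s)A_s(\pi)-A_s(\pi)^2/2]$ has mean at most one for each $\pi$. Summing over $\pi$ and applying Jensen's inequality gives
\begin{equation}\label{eq:sel}
\sum_s\E\big[(1-2\zeta_s)A_s(\hat\pi)-A_s(\hat\pi)^2/2\big]\le\log N .
\end{equation}

Let $\pi^0$ and $\pi^1$ be the leaders when $\zeta_s$ is set to $0$ and to $1$. The objective with $\zeta_s=0$ is independent of the draws of template $s$. Suppose $s$ has level $j$. If $\pi^1(X_s)\in U_s$, then $\pi^1$ wins despite receiving the full penalty, so $\pi^1=\pi^0$. Hence
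\[
A_s(\pi^0)-A_s(\pi^1)=A_s(\pi^0)\one\{\pi^1\ne\pi^0\}.
\]
The leader changes if the gap at $X_s$ is below $w_j$, $\pi^0(X_s)\in U_s$, and $\chi$ vanishes on the action of the first policy attaining the gap. Given $X_s$ and the other templates, level $j$ and the last two conditions occur together with probability $\kappa g^s(X_s,\pi^0(X_s))/4$. Therefore
\begin{align*}
\E[(1-2\zeta_s)A_s(\hat\pi)]&\ge\tfrac\kappa8\E[g^s\Lambda\one\{\gap<w_j\}\mid\zeta_s=0]=\tfrac\kappa4\E[(1-\zeta_s)g^s\Lambda\one\{\gap<w_j\}],\\
\E[A_s(\hat\pi)^2]&\le\E[A_s(\pi^0)^2]=\tfrac\kappa2\E[g^s\Lambda^2\mid\zeta_s=0]\le\kappa\E[g^s\Lambda^2].
\end{align*}
With $\Gamma^0=\sum_s(1-\zeta_s)g^s$, inequality \eqref{eq:sel} yields
\[
\E[\Gamma^0\Lambda\one\{\gap<w_j\}]\le4k/\kappa+2\E[\Gamma_j\Lambda^2].
\]
For fixed $x$ and $\pi$, Chernoff's bound shows that $\Gamma^0<\Gamma_j/4$ at $(x,\pi(x))$ with probability at most $e^{-\Gamma_j/16}\le1/(2NT)$. After a union bound over $\Pi$,
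\[
\E[\phi\one\{\gap<w_j\}]\le\frac1T+\frac{16k}{\epsilon\kappa}+8\epsilon\,\E[\phi^2/\Gamma_j].
\]
Optimizing $\epsilon$ proves the lemma.
\end{proof}

The next lemma bounds the quantity under the square root in terms of the deficiencies $r_{j,i}$. We use the conventions $r_{j,0}=d$ and $F_{j,0}=\K$.

\begin{lemma}\label{lem:split}
For any positive definite guards, Algorithm \ref{alg:split} stops after polynomially many steps, and $0\le g_j\le1$. Suppose also that all guards are at least $\frac14e^{-L/16}I$ and that \eqref{eq:inv} holds. Then:
\begin{enumerate}
\item[(i)] $\omega_j\ge0$, $\sum_j\omega_j\le1$, $\sum_jq_j\ge1-2^{-J}$ and $q_j\le18L^32^{-j}$.
\item[(ii)] If $\omega_j(y)>0$ for some $y\in\K$, then $q_j>0$, the choice \eqref{eq:piece} satisfies \eqref{eq:round}, and $\|v_j(y)\|\le R_j$. Moreover, $b_j\le W/4$ and $2b_j/q_j\le w_{j-1}$.
\item[(iii)] The function $\phi_j=\sigma_j+\rho_j+g_j$ takes values in $[0,2]$. With $p$ and $\Delta$ as in Lemma \ref{lem:vc},
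\[
2^jp(\phi_j^2/\Gamma_j)\le\frac{CL^3}d\sum_{i=0}^J\frac{r_{j,i}}{\tau_i}+CL\Delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The inner loop.} Fix $(j,i)$. On $F_{j,i}$ we have $0\le\eta\le z^\top\bar Mz\le1$, so $0\le g\le1$. An addition in step (c) increases $A$ by $\alpha A'$, where $A'\succeq0$,
\[
\tr(PA')=\frac rQ\hp(g\eta)=r,\qquad\tr A'\le\frac rQ\hp(g)\le16Ld .
\]
The number $\|P\|_F^2$ is the squared distance from $A$ to the set of matrices $\succeq I$, and it is at most $r$. After the addition it is at most
\[
\|P-\alpha A'\|_F^2\le\|P\|_F^2-2\alpha r+\alpha/T\le(1-\alpha)\|P\|_F^2 .
\]
Initially $\|P\|_F^2\le d$, and an addition requires $\|P\|_F^2>1/(dT^2)$. So there are at most $L/\alpha$ additions. Index them by $l$, with values $g^{(l)},\eta^{(l)},r^{(l)}$, and write $\sigma=\sum_lc_lg^{(l)}$. Then
\begin{equation}\label{eq:res}
\sum_lc_l\le L^{-2},\qquad\hp(\sigma)\le16L^2d\lambda_j,\qquad\sum_lc_l\,\hp(g^{(l)}\eta^{(l)})=\alpha\lambda_j\sum_lr^{(l)} .
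\end{equation}

\emph{Pruning.} The assumption on the guards gives $\bar M\succeq e^{-L/8}I$. Since $\sigma$ is supported in $F_{j,i}$, Lemma \ref{lem:prune} gives $\df_{\bar M}(S_j)\le2r_{j,i}$ after step (e). Both $S_j$ and $\bar M$ increase with $i$. Thus every $r^{(l)}$ in the loop for $(j,i)$ is at most $2r_{j,i-1}$. Now apply Lemma \ref{lem:prune} to step 3, first with $(M,F)=(I/2,\K)$ and then with $(\bar M,F_{j,i})$. This gives
\begin{equation}\label{eq:left}
\hp(\rho_j)\le2^{-j},\qquad\hp(\rho_j\one_{F_{j,i}})\le2\lambda_jr_{j,i}\quad(0\le i\le J).
\end{equation}
Here $\rho_0\ge0$, because each of the $J^2$ reserves is at most $L^{-2}$ pointwise. Since $\sum_j\omega_j=1-\rho_J$ and $\omega_j\le\sigma_j+\rho_{j-1}$, claim (i) follows from \eqref{eq:res} and \eqref{eq:left}.

\emph{Claim (ii).} Let $\bar S=\lambda_j\delta I+\hp(\omega_jzz^\top)$. A point with $\omega_j(y)>0$ survived a call to $\Prune$ whose final matrix is at most $\bar S/\lambda_j$. Hence $z^\top\bar S^{-1}z\le L/\lambda_j$. For every matrix $O$ of full row rank,
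\[
(Oz)^\top(O\bar SO^\top)^{-1}Oz\le z^\top\bar S^{-1}z .
\]
Taking $O=(0,\dots,0,1)$ gives $q_j+\lambda_j\delta\ge\lambda_j/L$, so $q_j\ge\lambda_j/(2L)$. Consequently $R_j\ge1$ and $V_j-\Sigma_j\preceq4L\delta I$. Taking $O=[I,-\mu_j]$, for which $O\bar SO^\top=q_jV_j$, gives $\|v_j(y)\|\le R_j$. The other bounds follow from $R_j^2\le36dL^4$ and $b_j=16L^2d\,2^jq_j$.

\emph{Claim (iii).} On $F_{j,i-1}\setminus F_{j,i}$ we have $\psi_{j,i}=1$. So \eqref{eq:inv} gives $1/\Gamma_j\le\sum_{i=1}^J\one_{F_{j,i-1}}/\tau_i$. Each function $g$ computed for $(j,i)$ satisfies $g^2=\psi_{j,i}g\eta$, and hence $g^2/\Gamma_j\le g\eta/\tau_i$. Using Cauchy-Schwarz for the last inequality, we obtain
\[
\frac{\rho_j^2}{\Gamma_j}\le\sum_i\frac{\rho_j\one_{F_{j,i-1}}}{\tau_i},\qquad
\frac{g_j^2}{\Gamma_j}\le\sum_i\frac{g_{j,i}\eta_{j,i}}{\tau_i},\qquad
\frac{\sigma_j^2}{\Gamma_j}\le\sum_i\frac1{L\tau_i}\sum_lc_lg^{(l)}\eta^{(l)} .
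\]
Here $\eta_{j,i}$ is the final $\eta$ in the loop for $(j,i)$, and $l$ ranges over the additions in that loop. By \eqref{eq:left}, the stopping rule and \eqref{eq:res}, the $\hp$-means of the three right sides are at most
\[
2\lambda_j\sum_i\frac{r_{j,i-1}}{\tau_i},\qquad L^3\lambda_j\sum_i\frac{r_{j,i}}{\tau_i},\qquad2\lambda_j\sum_i\frac{r_{j,i-1}}{\tau_i}.
\]
Each right side is a linear combination of simple functions with at most $3J+3$ factors, and has $\|\cdot\|_*\le CL/\tau_J$. Lemma \ref{lem:vc} completes the proof, since $2^j\le\tau_J$, $2^j\lambda_j=1/d$ and $\tau_{i-1}=2\tau_i$.
\end{proof}

We next show that the guards remain valid, and that their deficiencies have a small sum.

\begin{lemma}\label{lem:guard}
At every context and on every round, \eqref{eq:inv} holds and all guards are at least $\frac14e^{-L/16}I$. For each context and each $j,i\in[J]$, the sum of $r_{j,i}/\tau_i$ over the rounds with a template update is at most $dL^3+1$.
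\end{lemma}
\begin{proof}
Initially $\Gamma_j=\tau_j\ge\tau_J\ge1$ and $\tau_i\psi_{j,i}\le T2^{-L}\le1$. Coverage never decreases. Consider an update of $M=M_{j,i}$ with $r>1/T$. Put $\epsilon=\beta r/(8Ld)$, $s=z^\top Mz$ and $s'=z^\top M'z=(1-\epsilon)s+\beta\eta$. Let $\psi$ and $\psi'$ be the old and new values of $\psi_{j,i}(y)$. There are four cases.
\begin{itemize}
\item If $y\notin F_{j,i}$, then $\psi_{j,l}(y)=1$ for some $l\le i$. The coverage is already at least $\tau_i$.
\item If $y\in F_{j,i}$ and $s\le1/2$, then $s'\le3/4$, so $\tau_i\psi'\le1\le\Gamma_j$.
\item If $y\in F_{j,i}$, $s>1/2$ and $\eta<r/(16Ld)$, then $s'\le s$.
\item Otherwise $\psi'\le\psi e^{2\beta L\eta}\le\psi(1+4\beta L\eta)$. Thus $\tau_i(\psi'-\psi)\le\psi\eta\le g_j$, which the new template supplies.
\end{itemize}
This proves \eqref{eq:inv}.

Since $M'\succeq(1-\epsilon)(M+\beta H)$ and $M\preceq L\bar M$,
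\begin{equation}\label{eq:det}
\log\frac{\det M'}{\det M}\ge-2d\epsilon+\log\det\Big(I+\frac\beta LP\Big)\ge\frac{\beta r}{4L}=\frac r{16L^2\tau_i}=2d\epsilon .
\end{equation}
Also $P\preceq A^{-1}$, so $H\preceq(S_j+S(\sigma))^{-1}\preceq I/\delta$. Hence $M\preceq(\frac14+T/\delta)I$ throughout, and $\log\det M$ grows by at most $d\log(1+4T/\delta)\le dL/16$ in total. Summing \eqref{eq:det} over the updates gives $\sum r/\tau_i\le dL^3$ and $\sum\epsilon\le L/32$. The second bound implies $M\succeq\frac14e^{-L/16}I$. Rounds with $r\le1/T$ add at most one to the first sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cL_t$ be the random objective at the start of round $t$. Define $\Phi_t$ and $\bar\cL_t(\pi)$ as the means of $\min_\pi\cL_t(\pi)$ and $\cL_t(\pi)$ over a fresh draw of the templates. Let $p_t(x)$ be the law of the leader's action at $x$.

\emph{The initial potential.} The value $\bar\cL_1(\pi)$ is the same number $c$ for all $\pi$. Each initial template contributes a nonnegative variable with second moment at most $W^2/4$. For $Z\ge0$ and $\theta>0$ we have $\E e^{-\theta Z}\le e^{-\theta\E Z+\theta^2\E Z^2/2}$. The usual maximal inequality therefore gives
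\begin{equation}\label{eq:init}
\Phi_1\ge c-W\sqrt{Tk}.
\end{equation}

\emph{One update.} Condition on the past and on the $m$ leaders of round $t$. The context of a new template has the same law as $x_t$. When computing its expected contribution, we may therefore place it at $x_t$. In all three cases the new term then has the form $Z(\pi(x_t))$.

By Lemma \ref{lem:split}, we have $0\le Z\le w_{j-1}$ for an observation of piece $j$, and $0\le Z\le w_0$ for padding. For a template at level $j$ we have $0\le Z\le w_j$. Let $\tilde f_{t,j}$ be the surrogate of $f_t$ on piece $j$, and put $\tilde f_t=\sum_j\omega_j\tilde f_{t,j}$. Padding cancels both the shifts $b_j$ and the mean of the template. So Lemma \ref{lem:sur} gives, for every action $y$ of a policy,
\begin{equation}\label{eq:mean}
\big|3\E[Z(y)\mid x_t,f_t]-\big(W+\tilde f_t(y)-B(y)\big)\big|\le\frac1T,\qquad\tilde f_t(y)\le f_t(y)+\frac1T .
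\end{equation}

\emph{A lower bound on the growth of the potential.} If $0\le Z\le w$, then adding $Z(\pi(x_t))$ to $\cL_t$ raises its minimum by at least
\[
\min\{Z(\hat\pi(x_t)),\gap(x_t)\}\ge Z(\hat\pi(x_t))\big(1-\one\{\gap(x_t)<w\}\big).
\]
Set $\phi_0=2$, and take $\phi_j$ from Lemma \ref{lem:split} for $j\ge1$. Let $I_{t,j}=\E[\phi_j\one\{\gap(x_t)<w_j\}]$, with $\phi_j$ evaluated at the action of a fresh leader. Observations of piece $j$ have mean at most $W\omega_j\le W(\sigma_j+\rho_{j-1})$. Level $j$ of the template has mean at most $Wg_j$, and padding is at most $W$. Hence
\[
3\E[\Phi_{t+1}-\Phi_t]\ge W+\E\,p(\tilde f_t-B)-\frac1T-W\sum_{j=0}^JI_{t,j},
\]
where $p=p_t(x_t)$. For $\hp=\hp_t(x_t)$, Lemmas \ref{lem:sur} and \ref{lem:split} give
\[
\E\,\hp(\tilde f_t)\ge\E f_t(y_t)-2^{-J}-1/T,\qquad\hp(B)\le9WL^42^{-J}.
\]
Wherever $\omega_j>0$, the quadratic $\tilde f_{t,j}$ has absolute value at most $b_j+1\le W$. We may thus clip it to $[-W,W]$, which shows that $\|\tilde f_t-B\|_*\le CWL$. By Lemma \ref{lem:vc},
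\begin{equation}\label{eq:step}
3\E[\Phi_{t+1}-\Phi_t]\ge W+\E f_t(y_t)-CWL^42^{-J}-W\sum_{j=0}^JI_{t,j}.
\end{equation}

Fix a context. A template update occurs with probability $1/3$, independently of the deficiencies of the current round. So Lemma \ref{lem:guard} gives $\E\sum_{t=1}^Tr_{j,i}/\tau_i\le3(dL^3+1)$ for $i\ge1$. For $i=0$ this sum equals $d$. Integrating over the context and using Lemma \ref{lem:split}(iii), we get
\[
\sum_{t=1}^T2^j\,\E\,p(\phi_j^2/\Gamma_j)\le CL^7 .
\]
This also holds for $j=0$, since $\Gamma_0=T$. Lemma \ref{lem:stab} and Cauchy-Schwarz now give $\sum_tI_{t,j}\le CL^4\sqrt{Tk}$. Summing \eqref{eq:step}, and using \eqref{eq:init} and $T2^{-J}\le2\sqrt{Tk}$, we obtain
\begin{equation}\label{eq:low}
3\E[\Phi_{T+1}-c]-TW\ge\E\sum_tf_t(y_t)-CWL^5\sqrt{Tk}.
\end{equation}

\emph{An upper bound on the final potential.} For a fixed policy $\pi$, let
\[
\Xi_t(\pi)=3\big(\bar\cL_{t+1}(\pi)-\bar\cL_t(\pi)\big)-W-f_t(\pi(x_t)),\qquad\theta=\frac1{3w_J}.
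\]
Then $\theta\Xi_t\le1$. Let $\E_t$ denote expectation given the history before round $t$, and evaluate $B$ and $\omega_j$ at $\pi(x_t)$. By \eqref{eq:mean} and the bounds on the three updates,
\[
\E_t\Xi_t\le\frac2T-\E_tB,\qquad
\theta\,\E_t\Xi_t^2\le\theta\,\E_t\Big[3W\sum_jw_{j-1}\omega_j+6W^2\Big]=\E_tB+2W2^{-J}.
\]
Since $e^u\le1+u+u^2$ for $u\le1$, we get $\E_te^{\theta\Xi_t}\le\exp(\theta(2/T+2W2^{-J}))$. Multiplying over rounds and summing over policies gives
\[
\E\max_\pi\sum_t\Xi_t(\pi)\le3w_J\log N+2+2W\tau_J\le CW\sqrt{Tk}.
\]
As $\Phi_{T+1}\le\min_\pi\bar\cL_{T+1}(\pi)$, it follows that
\[
3\E[\Phi_{T+1}-c]-TW\le\E\min_\pi\sum_tf_t(\pi(x_t))+CW\sqrt{Tk}.
\]
Together with \eqref{eq:low}, this gives $\E[\mathcal R_T]\le CdL^{10}\sqrt{Tk}$. The regret bound follows from $k\le L\log N$.

\emph{Computation.} Each round makes $m$ oracle calls, each with at most $2T$ terms. Constructing one term requires at most $T$ runs of Algorithm \ref{alg:split} at one context, using stored policies. These runs take polynomial time and make no oracle calls. Every action played is a convex combination of points in the support of $\hp_t(x_t)$.
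\end{proof}

\subsection{Oracles With Affine Costs}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q\in[4\sqrt T,8\sqrt T)$ be a power of two, let $\D$ be uniform on $[q]$, and let $\K=[-1,1]$. Policies are then vectors in $[-1,1]^q$. Let $\Pi_0$ consist of the rows of a $q\times q$ Hadamard matrix and their negatives. Put $\epsilon=1/(2\sqrt q)$, draw $s\in\{\pm1\}^q$ uniformly, and set $\Pi=\Pi_0\cup\{\epsilon s\}$. Place $\epsilon s$ last in the tie-breaking order.

The coefficients of $\epsilon s$ in the Hadamard basis have $\ell_2$ norm $\epsilon$, and hence $\ell_1$ norm at most $1/2$. So $\epsilon s$ lies in the convex hull of $\Pi_0$. On affine costs the oracle never returns it, and the oracle's answers do not depend on $s$.

Let $f_t(y)=Z_t+\frac14|y-\epsilon s_{x_t}|$, where the $Z_t$ are i.i.d.\ with density $\varphi(u)=4\sin^2(2\pi u)$ on $[0,1/2]$. We have $\int((\sqrt\varphi)')^2=4\pi^2$. Thus the Hellinger affinity between $\varphi$ and its shift by $a$ is at least $1-2\pi^2a^2$.

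Flipping $s_x$ shifts the feedback by at most $\epsilon/2$, and only on rounds with context $x$. Condition on the contexts and on the learner's randomness, and let $T_x$ be the number of such rounds. The affinity of the two transcripts is at least $(1-5\epsilon^2)^{T_x}\ge1-5\epsilon^2T_x$. Averaging gives affinity at least $1-5\epsilon^2T/q\ge1-5/64$. The total variation distance is therefore at most $\sqrt{10/64}<1/2$.

The context $x_t$ is independent of the past, and $|y-\epsilon|+|y+\epsilon|\ge2\epsilon$ for all $y$. Averaging over $s$, each round has expected regret at least $\epsilon/8$ against the policy $\epsilon s$. Hence some $s$ gives $\E[\mathcal R_T]\ge\epsilon T/8\ge T^{3/4}/50$.
\end{proof}

\end{document}
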